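\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\title[Exact sampling for an unknown risk]{Exact Sampling from the Gibbs Distribution of an Unknown Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many observations are needed to draw a parameter exactly from the Gibbs distribution of the true risk at inverse temperature $\beta$. For any parameter space, any prior and any loss in $[0,1]$, an average of $e\beta(\beta+2)/2$ observations is enough, and this order is already necessary for two parameters. A second sampler adapts to the local variance of the relative losses. When each observation gives the loss of only one of $m$ parameters, we obtain a sampler that is optimal instance by instance. For $\beta\geq100\log m$, the minimax cost is then of order $\beta^2m/\log m$, where the known bound was $O(\beta^4m^2\log(\beta m))$. Exact sampling also extends to risks defined by a regularized Bellman equation.
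\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper constructs randomized estimators whose law is exactly the Gibbs distribution of the risk, although the risk is unknown. We begin with the setting.

\subsection{General notations}

The observations $Z_1,Z_2,\dots$ are independent, with an unknown law $P$ on a measurable space $\mathcal Z$. We are given a measurable space $\Theta$, a prior probability $\pi$ on it, a number $\beta>0$, and a jointly measurable loss $\ell_\theta(z)\in[0,1]$. We write $\nu(f)$ for the integral of $f$ under $\nu$, and $\sigma(y)=1/(1+e^{-y})$.

\begin{dfn}
For bounded measurable $h$, let $\pi_{\exp(h)}$ be the probability with density $e^h/\pi(e^h)$ with respect to $\pi$. The risk and its Gibbs distribution are
$$R(\theta)=P(\ell_\theta),\qquad \rho=\pi_{\exp(-\beta R)}.$$
\end{dfn}

\begin{dfn}
A \emph{sampler} reads the observations one by one, may use auxiliary randomness, stops after $\tau$ observations, and returns $\tilde\theta\in\Theta$. It is \emph{exact} if, for every $P$, it stops almost surely and $\tilde\theta$ has law $\rho$.
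\end{dfn}

The law of $\tilde\theta$ is taken over both the observations and the auxiliary randomness. Here are three situations where this law is the object of interest.

\begin{exm}[Localized priors]
The best prior in a PAC-Bayesian bound is the mean of the randomized estimator over the sample. The distribution $\rho$ serves as an approximation of this mean \cite{Catoni,Alquier}. An exact sampler is an estimator whose mean is equal to $\rho$.
\end{exm}

\begin{exm}[Regularized decisions]
The distribution $\rho$ minimizes $\nu(R)+\mathcal K(\nu,\pi)/\beta$ over $\nu$, where $\mathcal K$ is the Kullback--Leibler divergence. An exact sampler therefore plays the optimal regularized decision rule from noisy evaluations. The incentive-compatible reduction of \cite{DHKN} relies on such exactness.
\end{exm}

\begin{exm}[Large data sets]
If $P$ is the empirical distribution of a data set, then $\rho$ is a Gibbs posterior for the whole data set. The number $\tau$ counts the records that are read to draw from it.
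\end{exm}

\subsection{Bernoulli factories and subsampling}

Exact simulation from coins of unknown bias was studied by Keane and O'Brien \cite{KO} and by Nacu and Peres \cite{NP}. For a set $\Theta$ with $m$ elements, our problem is the \emph{exponential Bernoulli race} of Dughmi, Hartline, Kleinberg and Niazadeh \cite{DHKN}, which is the closest work on exact sampling. Their basic rejection method has a cost exponential in $\beta$. Their fast method uses $O(\beta^4m^2\log(\beta m))$ evaluations of the loss on average.

More is known about approximate sampling. Chen and Ghahramani \cite{CG} reduce the finite case to a bandit problem. Gopi, Lee and Liu \cite{GLL} treat convex Lipschitz losses with a strongly log-concave prior. The Poisson minibatching of Zhang and De Sa \cite{ZD} gives, in our notations, a Markov chain with invariant law $\rho$. It reads $O(\beta^2)$ observations per step and its spectral gap is bounded below by a constant. A quadratic lower bound for minibatch Metropolis--Hastings steps is proved in \cite{ZCD}.

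To our knowledge, two questions have remained open. Can an exact draw be made on an arbitrary space $\Theta$ with a number of observations polynomial in $\beta$? What is the optimal cost of the exponential Bernoulli race? We answer both.

\subsection{Main tools}

Our samplers work in rounds. Round $j$ reads new observations and builds a random nonnegative measure $\hat\mu_j$ on $\Theta$, of mass at most $1$. With probability $\hat\mu_j(\Theta)$, the sampler stops and returns a draw from $\hat\mu_j/\hat\mu_j(\Theta)$. Otherwise it goes to the next round.

\begin{lemma}\label{rejection}
Assume that, given the earlier rounds, the expectation of $\hat\mu_j$ is a scalar multiple $\alpha_j\rho$ of $\rho$. If the sampler stops almost surely, its output has law $\rho$.
\end{lemma}

Indeed, the probability of stopping at round $j$ with an output in a set $E$ is $\rho(E)$ times the probability of stopping at round $j$, and we may sum over $j$. The acceptance probabilities $\alpha_j$ need not be known.

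\begin{lemma}\label{poisson}
If $K$ is Poisson with mean $\lambda$ and independent of the observations, and $f\geq0$ is bounded and measurable, then
$$\E\prod_{t=1}^Kf(Z_t)=\exp\{\lambda(P(f)-1)\}.$$
\end{lemma}

This follows by conditioning on $K$. It is the classical Poisson estimator \cite{Wagner,BPR}. We apply it to $f=1-\eta h$, where $h$ is a relative loss. This amounts to the change of variable $h\mapsto-\eta^{-1}\log(1-\eta h)$, by which Alquier \cite[Lemma 1.2]{Alquier}, following Catoni \cite{Catoni}, obtains an exact exponential moment for relative losses.

Lemma \ref{poisson} gives an unbiased estimator of the measure $e^{-\beta R}\pi$. If we divide it by an independent estimator of its mass, the expectation remains proportional to $\rho$. The difficulty is that the resulting mass can be much larger than $1$. The next lemma removes this difficulty by averaging over all splits of the sample.

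\begin{lemma}[Splitting inequality]\label{split}
Let $p\geq1$ and let $x_1,\dots,x_K$ be measurable functions on $\Theta$ with $\sup|x_t|<1/p$. Put $s=\frac12\sum_tx_t$. Then
$$2^{-K}\sum_{A\subset\{1,\dots,K\}}
\frac{\pi\bigl[\prod_{t\in A}(1-x_t)\bigr]}
{\bigl(\pi\bigl[\prod_{t\notin A}(1+px_t)^{-1/p}\bigr]\bigr)^p}
\leq\bigl[\pi(e^{-s})\bigr]^{1-p}.$$
\end{lemma}

\begin{proof}
Let $c=\pi(e^{-s})$ and $\nu=\pi_{\exp(-s)}$. This localized measure does not depend on $A$, and $\pi(f)=c\,\nu(e^sf)$. By Jensen's inequality for $u\mapsto u^{-p}$, the term indexed by $A$ is at most
$$c^{1-p}\;\nu\Bigl[e^s\prod_{t\in A}(1-x_t)\Bigr]\;
\nu\Bigl[e^{-ps}\prod_{t\notin A}(1+px_t)\Bigr].$$
The average of this expression over $A$ is
$$c^{1-p}\iint e^{s(\theta)-ps(\theta')}
\prod_{t=1}^K\Bigl(1+\frac{px_t(\theta')-x_t(\theta)}2\Bigr)\nu(d\theta)\nu(d\theta').$$
The factors are positive. Since $1+u\leq e^u$, their product is at most $e^{ps(\theta')-s(\theta)}$.
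\end{proof}

\subsection{A basic sampling theorem}

\begin{dfn}[Basic round]\label{basicround}
Put $n=\beta(\beta+2)/2$ and $\eta=2\beta/n$. Read $K$ new observations, where $K$ is Poisson with mean $n$. With $x_t(\theta)=\eta\,(\ell_\theta(Z_t)-1/2)$, set
$$\frac{d\hat\mu}{d\pi}(\theta)=2^{-K}\sum_{A\subset\{1,\dots,K\}}
\frac{\prod_{t\in A}(1-x_t(\theta))}{\pi\bigl[\prod_{t\notin A}(1+x_t)^{-1}\bigr]}.$$
\end{dfn}

\begin{thm}\label{basic}
For any $\Theta$, $\pi$, $\ell$ and $\beta>0$, the repetition of the basic round is an exact sampler, and
$$\E\tau\leq\frac e2\,\beta(\beta+2).$$
If $\beta\geq1$, then also $\PP(\tau>N)\leq3\exp\{-N/(9\beta^2)\}$ for every $N\geq0$.
\end{thm}

No complexity of $\Theta$ appears in these bounds, and no convexity or regularity is assumed. The theorem counts observations only: we do not claim that $\hat\mu$ can be computed quickly.

\subsection{Main results of the paper}

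In Section \ref{local}, we replace $\beta^2$ by $\beta^2v_\beta$, where $v_\beta$ measures the variance of the relative losses under $\rho$ and need not be known. We also prove matching lower bounds.

Section \ref{partial} deals with observations that reveal the loss of a single parameter. We give the optimal cost of the exponential Bernoulli race on each instance, attained in polynomial time. We then extend exact sampling to risks defined by a Bellman equation.

The remaining proofs are in Section \ref{proofs}.

\section{Localized variance and lower bounds}\label{local}

\subsection{A sampler based on relative losses}

\begin{dfn}
We put $V(\theta,\theta')=P[(\ell_\theta-\ell_{\theta'})^2]$ and
$$v_\beta=\inf\bigl\{u>0:\ (\rho\otimes\rho)\bigl(e^{V/u}\bigr)\leq e\bigr\}.$$
\end{dfn}

We always have $v_\beta\leq\sup V\leq1$. To gain from a small $v_\beta$, we center the loss at a second parameter $\theta'$ instead of the constant $1/2$. The square in the denominator below gives $\theta'$ a weight close to its weight under $\rho$.

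\begin{dfn}[Relative round of size $n\geq8\beta$]
Put $\eta=2\beta/n$ and read $K$ new observations, where $K$ is Poisson with mean $n$. With $x_t(\theta,\theta')=\eta\,(\ell_\theta-\ell_{\theta'})(Z_t)$, set
$$\frac{d\hat\mu}{d\pi}(\theta)=2^{-K}\sum_{A\subset\{1,\dots,K\}}\int
\frac{\prod_{t\in A}(1-x_t(\theta,\theta'))}
{\bigl(\pi\bigl[\prod_{t\notin A}(1+2x_t(\cdot,\theta'))^{-1/2}\bigr]\bigr)^2}\,\pi(d\theta').$$
\end{dfn}

\begin{thm}\label{localized}
Relative rounds of sizes $8\beta,16\beta,32\beta,\dots$ form an exact sampler. For every $P$,
$$\E\tau\leq\max\{24\beta,\ 288\beta^2v_\beta\}.$$
\end{thm}

\subsection{Bound under a margin assumption}

We now use the margin assumption of Mammen and Tsybakov \cite{MT} and the dimension assumption of \cite{Catoni,Alquier}.

\begin{cor}\label{margin}
Let $\overline\theta$ minimize $R$ and put $\Delta=R-R(\overline\theta)$. Assume that, for some $c>0$, $\kappa\geq1$ and $d\geq1$,
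$$V(\theta,\overline\theta)\leq c\,\Delta(\theta)^{1/\kappa}\ \text{ for all }\theta,
\qquad \xi\,\pi_{\exp(-\xi R)}(\Delta)\leq d\ \text{ for all }\xi>0.$$
Then $v_\beta\leq8c(2d/\beta)^{1/\kappa}$, and so $\E\tau=O(\beta+c\,d^{1/\kappa}\beta^{2-1/\kappa})$.
\end{cor}

For $\kappa=1$, the cost is linear in $\beta$. The sampler uses none of $c$, $\kappa$ and $d$, and it remains exact when the assumptions fail.

\subsection{Lower bounds}

\begin{dfn}
The \emph{two-point model} has $\Theta=\{-1,1\}$ with the uniform prior, $\mathcal Z=\{-1,0,1\}$, and $\ell_\theta(z)=(1-\theta z)/2$. In this model $\rho(\{1\})=\sigma(\beta\,\E Z_1)$.
\end{dfn}

\begin{thm}\label{lower}
In the two-point model, let $v\in[0,1]$ and let $P$ give mass $v/2$ to each of $-1$ and $1$. Then $v_\beta\leq v$, and every exact sampler satisfies, under $P$,
$$\E\tau\geq\tfrac14\max\{\beta,\beta^2v\}.$$
\end{thm}

Both terms of Theorem \ref{localized} are therefore needed. Taking $v=1$ shows that Theorem \ref{basic} is minimax up to a constant for all $\beta$, and up to a factor $2e+o(1)$ as $\beta\to\infty$.

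The next result shows that the sample size has to be random, and that the tail bound of Theorem \ref{basic} has the right order.

\begin{thm}\label{fixed}
Let $\beta\geq1$. In any model, there is a sampler that reads at most $N$ observations and whose law is within $3e^{-N/(9\beta^2)}$ of $\rho$ in total variation, for every $P$. In the two-point model, every sampler that reads at most $N$ observations has a worst-case error of at least $e^{-24-221N/\beta^2}$.
\end{thm}

Only the lower bound should be considered new in this statement. The order of the upper bound is that of the Markov chain of \cite{ZD}.

\section{Sampling with partial observation}\label{partial}

\subsection{The exponential Bernoulli race}

Let $\Theta=\{1,\dots,m\}$, with $m\geq2$ and the uniform prior. A \emph{query} of $i$ reveals $\ell_i(Z)$ for a new observation $Z$, and nothing else. The sampler chooses its queries adaptively, and $\tau$ is their number. This is the model of \cite{DHKN}.

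\begin{dfn}
Let $\rho_i=\rho(\{i\})$ and let $i^*$ be an index with the largest $\rho_i$. We put
$$L_i=\log\frac e{\rho_i},\qquad \HH=\beta^2\sum_{i\neq i^*}\frac1{L_i}.$$
\end{dfn}

\begin{thm}\label{race}
There is a universal constant $C$ such that the following holds.
\begin{enumerate}
\item If $\beta\geq\max\{1,\log m\}$, there is an exact sampler with $\E\tau\leq C\HH$ for every $P$.
\item If $\beta\geq100\log m$, every exact sampler has $\E\tau\geq\HH/C$ on every instance with Bernoulli losses and risks in $[1/4,3/4]$.
\end{enumerate}
In particular, for $\beta\geq100\log m$ the minimax expected number of queries is of order
$$\frac{\beta^2m}{\log m}.$$
\end{thm}

\begin{rmk}
The lower bound applies even to a sampler designed for the instance at hand, as long as it is exact on all Bernoulli instances. Our sampler knows only $m$ and $\beta$. Its expected running time is polynomial in $m$ and $\beta$, if real operations and standard random variates have unit cost.
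\end{rmk}

\subsection{Risks defined by a Bellman equation}

Let $\mathcal X$ be a measurable state space and $(\pi_x)_{x\in\mathcal X}$ a probability kernel to $\Theta$. A call to a simulator at $(x,\theta)$ returns a loss $\ell\in[0,1]$ and a next state $X'$, drawn independently of the other calls from an unknown kernel. For $\gamma\in(0,1)$, let $Q$ and $U$ be the bounded solutions of
$$Q(x,\theta)=\E_{x,\theta}[\ell+\gamma U(X')],\qquad
U(x)=-\frac1\beta\log\pi_x\bigl(e^{-\beta Q(x,\cdot)}\bigr).$$
The Gibbs distribution $\rho_x=(\pi_x)_{\exp(-\beta Q(x,\cdot))}$ is the optimal regularized policy. Here a call does not give an unbiased observation of the risk $Q(x,\cdot)$.

\begin{thm}\label{bellman}
Put $M=\exp\{\beta/(1-\gamma)^2\}$. For every $x$, one can draw exactly from $\rho_x$ with at most $M-1$ calls on average. One can also draw a Bernoulli variable with mean exactly $(1-\gamma)U(x)$ with at most $M/(1-\gamma)$ calls on average.
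\end{thm}

\begin{rmk}
For fixed $\beta$ and $\gamma$, Hoeffding's inequality then gives $U(x)$ within $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(2/\delta))$ expected calls. For comparison, Grill et al.\ \cite{Grill} obtain $\tilde O(\varepsilon^{-4})$ with finitely many actions, and a polynomial bound for general actions is given in \cite{MRZ}. We do not claim that $M$ is optimal.
\end{rmk}

\section{Conclusion}

For $\beta\geq1$, an exact draw from the Gibbs distribution of the true risk costs of order $\beta^2$ observations in the worst case, whatever the parameter space. It costs less when the relative losses have a small variance under that distribution. When losses are revealed one parameter at a time, the cost is of order $\HH$ in the range of Theorem \ref{race}.

We have left two questions unanswered. The first is to find the optimal cost on each instance for a general space $\Theta$. The second is to implement the rounds of Sections 1 and \ref{local} efficiently, given a way to draw from empirical Gibbs distributions.

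\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{basic}}

We have $|x_t|\leq\eta/2=2/(\beta+2)<1$. Lemma \ref{split} with $p=1$ gives $\hat\mu(\Theta)\leq1$ for every sample, so the round is well defined.

Let $A$ be a uniformly random subset of $\{1,\dots,K\}$, and put
$$W(\theta)=\prod_{t\in A}(1-x_t(\theta)),\qquad D=\pi\Bigl[\prod_{t\notin A}(1+x_t)^{-1}\Bigr].$$
The density of $\hat\mu$ is the conditional expectation of $W/D$ given the sample. By Poisson thinning, the subsamples indexed by $A$ and by its complement are independent, and each has a Poisson size with mean $n/2$. Hence $W$ and $D$ are independent. Since $n\eta/2=\beta$, Lemma \ref{poisson} gives
$$\E W(\theta)=w(\theta):=e^{-\beta(R(\theta)-1/2)}.$$
Thus $\E\hat\mu=\alpha\rho$, with $\alpha=\pi(w)\,\E(1/D)$.

Next, $(1+x)^{-1}-1=-x+x^2/(1+x)$, and for $|x|\leq\eta/2$,
$$\frac n2\cdot\frac{x^2}{1+x}\leq\frac n2\cdot\frac{(\eta/2)^2}{1-\eta/2}=1.$$
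Lemma \ref{poisson} therefore gives $\E D\leq e\,\pi(w)$. By Jensen's inequality, $\alpha\geq\pi(w)/\E D\geq1/e$. The sampler is exact by Lemma \ref{rejection}, and
$$\E\tau=\sum_{j\geq0}n(1-\alpha)^j\leq en.$$

If $\beta\geq1$, then $1\leq n\leq3\beta^2/2$. Let $k\geq0$ be an integer. The event $\tau>2kn$ implies that the first $k$ rounds fail, or that their sizes, drawn in advance, add up to more than $2kn$. This sum is Poisson with mean $kn$, so Chernoff's bound gives
$$\PP(\tau>3k\beta^2)\leq(1-1/e)^k+e^{-kn/3}\leq2e^{-k/3}.$$
We conclude with $k=\lfloor N/(3\beta^2)\rfloor$ and $2e^{1/3}\leq3$.\qed

\subsection{Proofs of Theorem \ref{localized} and Corollary \ref{margin}}

\begin{proof}[Proof of Theorem \ref{localized}]
In a relative round, $|x_t|\leq\eta\leq1/4$. Put $S(\theta)=\frac\eta2\sum_t\ell_\theta(Z_t)$. Lemma \ref{split} with $p=2$, applied for each $\theta'$, gives
$$\hat\mu(\Theta)\leq\int\frac{\pi(d\theta')}{\pi(e^{-S+S(\theta')})}
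=\frac{\pi(e^{-S})}{\pi(e^{-S})}=1.$$

Let $A$ be a uniformly random subset as before, and put
$$D(\theta')=\pi\Bigl[\prod_{t\notin A}(1+2x_t(\cdot,\theta'))^{-1/2}\Bigr],\qquad \zeta=\pi(e^{-\beta R}).$$
The product over $A$ in the definition of $\hat\mu$ is independent of $D(\theta')$, and its mean is $e^{-\beta R(\theta)+\beta R(\theta')}$. Hence $\E\hat\mu=\alpha\rho$, where
$$\alpha=\zeta\int e^{\beta R(\theta')}\,\E\bigl[D(\theta')^{-2}\bigr]\,\pi(d\theta').$$

For $|x|\leq1/4$ we have $(1+2x)^{-1/2}\leq1-x+3x^2$. Indeed, the power series of $[(1+2x)^{-1/2}-1+x]/x^2$ has alternating signs and a positive constant term. It is thus largest at $x=-1/4$, where it equals $16(\sqrt2-5/4)<3$. Lemma \ref{poisson} now yields
$$\E D(\theta')\leq\zeta\,e^{\beta R(\theta')}\,\rho\bigl(e^{6\beta^2V(\cdot,\theta')/n}\bigr).$$
Two applications of Jensen's inequality give
$$\alpha\geq\int\Bigl[\rho\bigl(e^{6\beta^2V(\cdot,\theta')/n}\bigr)\Bigr]^{-2}\rho(d\theta')
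\geq\Bigl[(\rho\otimes\rho)\bigl(e^{6\beta^2V/n}\bigr)\Bigr]^{-2}.$$

Assume that $n\geq48\beta^2v_\beta$ and put $u=n/(48\beta^2)$. Then $(\rho\otimes\rho)(e^{V/u})\leq e$, using monotone convergence if $u=v_\beta$. As $6\beta^2/n=1/(8u)$, Jensen's inequality gives $\alpha\geq e^{-1/4}\geq3/4$. The sampler thus stops almost surely, and it is exact.

Let $n^*$ be the first size in the sequence that is at least $48\beta^2v_\beta$. Then $n^*\leq\max\{8\beta,96\beta^2v_\beta\}$, and
$$\E\tau\leq2n^*+\sum_{k\geq1}4^{-k}2^kn^*=3n^*.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{margin}]
Put $t=\beta/(2d)\leq\beta/2$. The dimension assumption gives
$$\log\rho(e^{t\Delta})=\int_{\beta-t}^\beta\pi_{\exp(-\xi R)}(\Delta)\,d\xi\leq\frac{td}{\beta-t}\leq1.$$
The margin assumption and the inequality $y^{1/\kappa}\leq1+y$ give
$$V(\theta,\theta')\leq2V(\theta,\overline\theta)+2V(\theta',\overline\theta)
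\leq2ct^{-1/\kappa}\bigl[2+t\Delta(\theta)+t\Delta(\theta')\bigr].$$
For $u=8ct^{-1/\kappa}$, Jensen's inequality yields
$(\rho\otimes\rho)(e^{V/u})\leq[e^2\rho(e^{t\Delta})^2]^{1/4}\leq e$.
\end{proof}

\subsection{Proofs of Theorems \ref{lower} and \ref{fixed}}

We use the following known inequality \cite[Lemma 1]{KCG}. Consider a sequential procedure that draws independent observations from sources $1,\dots,m$, chosen adaptively. The sources have laws $P_i$ under $\PP$ and $P'_i$ under $\PP'$, where $P_i$ and $P_i'$ are mutually absolutely continuous. Assume that the procedure stops almost surely in both cases, after $N_i$ draws from source $i$. Then, for any event $E$ determined when it stops,
\begin{equation}\label{change}
\sum_i\E(N_i)\,\mathcal K(P_i,P'_i)\geq\kl\bigl(\PP(E),\PP'(E)\bigr),
\end{equation}
where $\kl$ is the divergence between Bernoulli laws.

\begin{proof}[Proof of Theorem \ref{lower}]
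We have $\sup V=v$, so $v_\beta\leq v$. Assume that $v>0$, and let $P'$ give mass $v(1\pm u)/2$ to $\pm1$, where $0<u<1$. Inequality \eqref{change}, with one source and $E=\{\tilde\theta=1\}$, reads
$$-\frac v2\log(1-u^2)\,\E\tau\geq\kl\bigl(1/2,\sigma(\beta vu)\bigr)=\log\cosh(\beta vu/2).$$
Letting $u\to0$ gives $\E\tau\geq\beta^2v/4$.

For the other bound, replace each observation by $1$ independently with probability $u$. Run the sampler on the original and on the modified sequence, with the same auxiliary randomness. The two runs agree unless the first one reads an index that was replaced, which has probability at most $u\,\E\tau$. Exactness gives $\sigma(\beta u)-1/2\leq u\,\E\tau$. Letting $u\to0$ gives $\E\tau\geq\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
For the upper bound, run the sampler of Theorem \ref{basic}, and return a draw from the prior if it asks for more than $N$ observations.

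The lower bound comes from the poles of $\sigma$, which Stefanski \cite{Stefanski} identified as an obstacle to unbiased estimation. In the rest of this proof, $\pi=3.14\dots$ and $\mathrm i^2=-1$. Let $\delta$ be the worst-case error of the sampler. For $z\in[-1,1]$, let $g(z)$ be the probability that it returns $1$ when $P(\{\pm1\})=(1\pm z/\beta)/2$. There are coefficients $a(s)\in[0,1]$ such that
$$g(z)=\sum_{s\in\{-1,1\}^N}a(s)\prod_{t=1}^N\frac{1+s_tz/\beta}2.$$
For complex $z$, this polynomial satisfies
$$|g(z)|\leq\Bigl(\frac{|1+z/\beta|+|1-z/\beta|}2\Bigr)^N
\leq\bigl(1+|z|^2/\beta^2\bigr)^{N/2}\leq e^{N|z|^2/(2\beta^2)}.$$
Consider the entire function $\Psi(z)=(1+e^z)g(z)-e^z$. It satisfies $\Psi(\mathrm i\pi)=1$, and $|\Psi|\leq(1+e)\delta$ on $[-1,1]$. On the disc $|z|\leq21$, it satisfies $|\Psi|\leq3e^{21+221N/\beta^2}$.

Put $r=\pi+\sqrt{\pi^2+1}$. The map $w\mapsto(w+1/w)/2$ sends the unit circle to $[-1,1]$ and $\mathrm ir$ to $\mathrm i\pi$. It sends the circle $|w|=r^2$ into the disc of radius $2\pi^2+1<21$. Hadamard's three-circle theorem, applied to $\Psi((w+1/w)/2)$ with radii $1,r,r^2$, gives
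$$1\leq(1+e)\delta\cdot3e^{21+221N/\beta^2}.$$
Since $3(1+e)<e^3$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{race}}

The upper bound uses three classical devices: the exit law of a random walk \cite{Wald}, already applied to Bernoulli factories by Huber \cite{Huber}; rejective sampling \cite{Hajek}; and Paulson's elimination rule \cite{Paulson}. We build a trial that preserves exactness for any threshold and any budget, and then show how to find a good threshold.

Put $b=\lceil\beta\rceil\leq2\beta$, $g_i=-\beta R(i)$ and $\Lambda=\log\sum_je^{g_j}$, so that $\rho_i=e^{g_i-\Lambda}$. Since $\beta\geq\max\{1,\log m\}$,
\begin{equation}\label{Lbound}
1\leq L_i\leq1+\beta+\log m\leq3\beta.
\end{equation}

\subsubsection*{Step 1: clocks}
Query $i$ a Poisson number of times, with mean $\beta/b\leq1$, and declare a success with probability $\prod_t(1-\ell_i(Z_t))$. By Lemma \ref{poisson}, the probability of success is $e^{g_i/b}\geq1/e$. Repeat until the first success, and add up one independent standard exponential variable per repetition. The sum $F_i$, which we call a \emph{clock}, is exponential with rate $e^{g_i/b}$. It costs at most $e$ queries on average.

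Let $F$ be another standard exponential variable and put $Y_i=b\log(F/F_i)$. For any real $u$, and for an independent clock of an index $c$,
\begin{equation}\label{steps}
\PP(Y_i>u)=\sigma\Bigl(\frac{g_i-u}b\Bigr),\qquad
\PP(F_i<F_c)=\sigma\Bigl(\frac{g_i-g_c}b\Bigr).
\end{equation}

\subsubsection*{Step 2: walks}
Consider a walk that starts at $0$, with independent steps equal to $+1$ with probability $\sigma(y/b)$ and to $-1$ otherwise. Stop it at the first time $T$ when it reaches $b$ or $-b$. Reflection pairs each path that exits upward with a path of the same length that exits downward, and the ratio of their probabilities is $e^y$. So the walk exits upward with probability $\sigma(y)$, and \emph{the side of exit is independent of $T$}.

Wald's identity gives $\E T=b\tanh(y/2)/\tanh(y/(2b))$ for $y\neq0$, and $\E T=b^2$ for $y=0$. With $1/\tanh z\leq1+1/z$ and $\tanh z\leq\min\{z,1\}$ for $z>0$, we obtain
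$$\E T\leq b+\frac{3b^2}{1+|y|}.$$
Write $T_i(u)$ for the exit time when $y=g_i-u$. If $|u-\Lambda|\leq3$, then $L_i=1+\Lambda-g_i\leq4(1+|y|)$. With \eqref{Lbound}, this gives
\begin{equation}\label{time}
\E T_i(u)\leq2\beta+48\beta^2/L_i\leq54\beta^2/L_i.
\end{equation}

\subsubsection*{Step 3: trials}
A \emph{trial} has a budget $B$ and a threshold $u$. The threshold is either a known real number, or $u=g_c$ for a known index $c$. Using \eqref{steps} with new clocks, run one walk with $y=g_i-u$ for each $i$, independently. If $u=g_c$, replace the walk of $c$ by a fair coin and set $T_c(u)=0$. Give up if more than $B$ steps are needed in total. Accept $i$ if it is the only index that exits upward.

Put $a=e^{\Lambda-u}$. By Step 2, the probability of accepting $i$ is
$$\PP\Bigl(\sum_jT_j(u)\leq B\Bigr)\;a\rho_i\prod_j(1+a\rho_j)^{-1}.$$
It is proportional to $\rho_i$, so any trial is a round to which Lemma \ref{rejection} applies. Its total acceptance probability is at least
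\begin{equation}\label{accept}
\PP\Bigl(\sum_jT_j(u)\leq B\Bigr)\,ae^{-a}.
\end{equation}

\subsubsection*{Step 4: a threshold when $\rho_{i^*}\leq3/4$}
For each $i$, let $Y_{i,1},Y_{i,2},\dots$ be independent copies of $Y_i$, generated when needed and stored. The \emph{scan} visits the integers $u$ in decreasing order, starting from $\lceil\log m\rceil+2$. At each $u$ it runs the $m$ walks with steps $\operatorname{sign}(Y_{i,t}-u)$, reusing the stored variables. It returns the first $u$ at which some walk exits upward. It gives up if it needs more than $B$ variables, or if $u<-\beta$.

The position of each walk is a nonincreasing function of $u$. Hence, if a walk exits downward at threshold $u$, it exits downward at every larger threshold, and no later.

Let $u^*=\lceil\Lambda\rceil+1$ and $a=e^{\Lambda-u^*}\in(e^{-2},e^{-1}]$. As $-\beta\leq\Lambda\leq\log m$, both $u^*$ and $u^*+1$ are in the range of the scan. Some walk exits upward at $u^*$ with probability $1-\prod_j(1+a\rho_j)^{-1}\geq a/(1+a)$. At $u^*+1$, this probability is at most $a/e$. With an unlimited budget, the scan therefore returns $u^*$ with probability at least
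$$\frac a{1+a}-\frac ae\geq\frac1{25}.$$
On this event, by the monotonicity above, it generates at most $\sum_i[T_i(u^*)+T_i(u^*+1)]$ variables.

Now assume that $\rho_{i^*}\leq3/4$. Since $1/L_i\geq\rho_i$, we have $\HH\geq\beta^2/4$, and so $\beta^2\sum_i1/L_i\leq5\HH$. By \eqref{time}, the sum of exit times above has mean at most $540\HH$. If $B\geq27000\HH$, Markov's inequality shows that the scan returns $u^*$ with probability at least $1/50$. By \eqref{time} and \eqref{accept}, a trial at $u^*$ then accepts with probability at least $ae^{-a}/2$, which is bounded below by a positive universal constant.

\subsubsection*{Step 5: a threshold when $\rho_{i^*}>3/4$}
The \emph{elimination} queries each remaining index once per stage. It removes an index when its cumulative loss exceeds that of another remaining index by more than $\beta$. It returns the last index $c$, and gives up if it needs more than $B$ queries.

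Assume that $\rho_{i^*}>3/4$. For $i\neq i^*$, put $\Delta_i=R(i)-R(i^*)$, so that $\beta\Delta_i=\log(\rho_{i^*}/\rho_i)\geq\log3$. Think of infinite sequences of answers as drawn in advance. Let $S_{i,t}$ be the sum of the first $t$ losses of $i$ minus the sum of the first $t$ losses of $i^*$. By Hoeffding's lemma, $\exp(-4\Delta_iS_{i,t})$ is a supermartingale. The maximal inequality gives
$$\PP(\exists i\neq i^*,\ \exists t:\ S_{i,t}<-\beta)
\leq\sum_{i\neq i^*}e^{-4\beta\Delta_i}\leq\sum_{i\neq i^*}\frac{\rho_i}{\rho_{i^*}}\leq\frac13.$$
Outside this event, $i^*$ is never removed, and $i$ is removed no later than $T_i'=\min\{t:S_{i,t}>\beta\}$. The elimination then makes at most $2\sum_{i\neq i^*}T_i'$ queries.

We have $L_i=1+\beta\Delta_i+\log(1/\rho_{i^*})\leq3\beta\Delta_i$. Wald's identity gives
$$\E T'_i\leq(\beta+1)/\Delta_i\leq6\beta^2/L_i.$$
If $B\geq27000\HH$, Markov's inequality shows that the elimination returns $i^*$ with probability at least $1/3$. For $u=g_{i^*}$, we have $a=1/\rho_{i^*}\in[1,4/3]$, and $\E\sum_jT_j(u)\leq54\HH$ by \eqref{time}. By \eqref{accept}, a trial at this threshold accepts with probability bounded below by a positive universal constant.

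\subsubsection*{Step 6: the sampler}
An \emph{attempt} with budget $B$ runs a scan, followed by a trial at the returned threshold if there is one. If nothing is accepted, it runs an elimination, followed by a trial at $g_c$ if an index $c$ is returned. It uses at most $4B$ clocks and $B$ other queries, hence at most $12B$ queries on average. By Steps 4 and 5, it accepts with probability at least a universal $c_0>0$ whenever $B\geq27000\HH$.

Fix $k$ such that $(1-c_0)^k\leq1/4$. The sampler makes $k$ independent attempts for each $B=1,2,4,\dots$, until an index is accepted. It stops almost surely, so it is exact by Step 3 and Lemma \ref{rejection}. Let $B^*$ be the first budget that is at least $27000\HH$. By \eqref{Lbound} we have $\HH\geq1/3$, so $B^*\leq54000\HH$. Finally,
$$\E\tau\leq12k\Bigl(2B^*+\sum_{j\geq1}4^{-j}2^jB^*\Bigr)=36kB^*.$$
This proves (1). A scan visits $O(\beta)$ thresholds, which also gives the claim on the running time.

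\subsubsection*{Step 7: the lower bound}
Under the assumptions of (2), $\beta\geq64$ and $L_i\leq1+\log m+\beta/2\leq\beta$. Fix $i\neq i^*$, so that $\rho_i\leq1/2$, and put $s=2+L_i/32\leq\beta/16$. Change only the Bernoulli parameter of $i$, to
$$R'(i)=R(i)-\frac{\log(1/\rho_i)+s}\beta=-\frac{\Lambda+s}\beta.$$
We have $\frac34\geq R'(i)\geq\frac14-\frac1{100}-\frac1{16}\geq\frac18$, and $R(i)-R'(i)\leq3L_i/\beta$. Hence
$$\kl(R(i),R'(i))\leq\frac{(R(i)-R'(i))^2}{R'(i)(1-R'(i))}\leq\frac{90L_i^2}{\beta^2}.$$
The new weight of $i$ is $e^{\Lambda+s}$. The event $\{\tilde\theta\neq i\}$ thus has probability at most $e^{-s}$ on the new instance, and at least $1/2$ on the original one. As $\kl(p,q)\geq p\log(1/q)-\log2$, Inequality \eqref{change} gives
$$\E(N_i)\,\frac{90L_i^2}{\beta^2}\geq\frac s2-\log2\geq\frac{L_i}{64}.$$
Summing over $i\neq i^*$, we get $\E\tau\geq\HH/5760$. This proves (2).

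For the minimax statement, at most $\sqrt m$ indices have $\rho_i\geq m^{-1/2}$, and the others have $L_i\geq\frac12\log m$. Hence $\HH\leq3\beta^2m/\log m$ on every instance. When all risks are equal to $1/2$, we have $\HH=\beta^2(m-1)/(1+\log m)$.\qed

\subsection{Proof of Theorem \ref{bellman}}

We let the horizon vary continuously. Put
$$Q_t(x,\theta)=\begin{cases}t\,\E_{x,\theta}[\ell]&\text{if }0\leq t\leq1,\\
\E_{x,\theta}[\ell+\gamma U_{t-1}(X')]&\text{if }t\geq1,\end{cases}$$
where $U_t$ and $\rho_{x,t}$ are built from $Q_t$ as $U$ and $\rho_x$ are built from $Q$. The two lines agree at $t=1$ because $U_0=0$. Let $w(s)=\gamma^{\lfloor s\rfloor}$, and define $q_s\in[0,1]$ by
$$q_s(x,\theta)=\begin{cases}\E_{x,\theta}[\ell]&\text{if }s<1,\\
\E_{x,\theta}\bigl[\rho_{X',s-1}\bigl(q_{s-1}(X',\cdot)\bigr)\bigr]&\text{if }s\geq1.\end{cases}$$
Then
\begin{equation}\label{horizon}
Q_t(x,\theta)=\int_0^tw(s)q_s(x,\theta)\,ds,\qquad
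U_t(x)=\int_0^tw(s)\,\rho_{x,s}\bigl(q_s(x,\cdot)\bigr)\,ds.
\end{equation}
Indeed, the first identity holds on $[0,1]$. If it holds on $[0,h]$, differentiation under the integral sign gives the second one on $[0,h]$. The recursion then gives the first one on $[0,h+1]$. The Bellman operator is a $\gamma$-contraction, so $Q_t\to Q$ and $U_t\to U$. Thus \eqref{horizon} also holds for $t=\infty$, with $Q_\infty=Q$ and $U_\infty=U$.

We define two procedures that call each other.
\begin{itemize}
\item $\mathrm{Draw}(x,t)$ proposes $\theta\sim\pi_x$ and generates a Poisson process of intensity $\beta w$ on $[0,t)$. It calls $\mathrm{Coin}(x,\theta,s)$ at the points $s$ of this process, in increasing order. At the first answer $1$, it starts again with a new proposal. If no answer is $1$, it returns $\theta$.
\item $\mathrm{Coin}(x,\theta,s)$ calls the simulator at $(x,\theta)$. If $s<1$, it returns a Bernoulli variable with parameter $\ell$. Otherwise it returns $\mathrm{Coin}(X',\mathrm{Draw}(X',s-1),s-1)$.
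\end{itemize}

Put $M(t)=\exp\{\beta\int_0^t(\lfloor s\rfloor+1)w(s)\,ds\}$, so that $M(\infty)=M$. We prove two claims by induction on the integer $h\geq1$.
\begin{enumerate}
\item[(a)] For $s<h$, $\mathrm{Coin}(x,\theta,s)$ has mean $q_s(x,\theta)$ and makes at most $1+\lfloor s\rfloor M(s)$ simulator calls on average.
\item[(b)] For $t\leq h$, $\mathrm{Draw}(x,t)$ has law $\rho_{x,t}$ and makes at most $M(t)-1$ simulator calls on average.
\end{enumerate}

Claim (a) is immediate for $h=1$. For larger $h$, the mean follows from the induction hypothesis and the definition of $q_s$. Unrolling the recursion shows that Coin makes $\lfloor s\rfloor+1$ direct calls and $\lfloor s\rfloor$ calls to Draw, with horizons at most $s-1$. As $M(\cdot)$ is nondecreasing, this gives the cost in (a).

We deduce (b) from (a). By Poisson thinning and \eqref{horizon}, a proposal $\theta$ is not yet rejected at time $s$ with probability $e^{-\beta Q_s(x,\theta)}$. The accepted proposal therefore has law $\rho_{x,t}$. After averaging over $\theta$, this survival probability is $e^{-\beta U_s(x)}$. So one proposal costs on average at most
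$$\int_0^t\beta w(s)\,e^{-\beta U_s(x)}\bigl(1+\lfloor s\rfloor M(s)\bigr)\,ds,$$
and the mean number of proposals is $e^{\beta U_t(x)}$. By \eqref{horizon}, $U_t-U_s\leq\int_s^tw$. Wald's identity bounds the total cost by
$$G(t)=\int_0^t\beta w(s)\,e^{\beta\int_s^tw}\bigl(1+\lfloor s\rfloor M(s)\bigr)\,ds.$$
Both $G(t)$ and $M(t)-1$ are continuous, vanish at $0$, and solve
$$y'=\beta w(t)\bigl(y+1+\lfloor t\rfloor M(t)\bigr)$$
between integers. They are therefore equal, which proves (b).

The last argument also applies to $t=\infty$, since (a) now holds for all $s$ and the total intensity $\beta/(1-\gamma)$ is finite. This gives the first statement of the theorem.

For the second, draw $s$ with density $(1-\gamma)w$ and return $\mathrm{Coin}(x,\mathrm{Draw}(x,s),s)$. By \eqref{horizon}, the mean is $(1-\gamma)U(x)$. By (a) and (b), the expected cost is at most $M\,\E(\lfloor s\rfloor+1)=M/(1-\gamma)$.\qed

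\end{document}
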